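\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}

\newcommand{\at}{\mathit{at}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\Probe}{\mathit{Probe}}
\newcommand{\Walk}{\mathit{Walk}}
\newcommand{\Search}{\mathit{Search}}
\newcommand{\Rel}{\mbox{\it DPLL-Rel}}
\newcommand{\Core}{\mbox{\it DPLL-Core}}

\begin{document}
\title{Relevant DPLL with Cost Exponential Only in the Size of an Unsatisfiable Core, for Bounded Literal Occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relevant DPLL and Unsatisfiable Cores}
\institute{}
\maketitle

\begin{abstract}
A proof from a large knowledge base often needs only a few of the assertions that lie near the conjecture. Plaisted's relevant DPLL method refutes an unsatisfiable propositional clause set within $2^k$ calls, where $k$ counts all the literals in the support neighborhood of a support set $U$. Suppose that this neighborhood has an unsatisfiable subset with $v$ atoms, and that each literal over the atoms of the neighborhood occurs in at most $b$ clauses, where $b \ge 4$. We give a deterministic DPLL procedure with lookahead whose cost, including abandoned work, is
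$O(\min\{2^{k/2},\ |U|\,b^v,\ v^2k^3(6\sqrt b)^{v+1}\})$.
It uses polynomial space, allows clauses of any length, and is not told $k$, $v$ or $b$. The second bound is optimal in terms of $|U|$, $b$ and $v$ for methods that look up one clause at a time. The third bound reduces the base of the exponential from $b$ to $6\sqrt b$ at the price of a factor polynomial in $k$. We also show that the original method can take doubly exponential time in $v$, even for $b=4$.
\end{abstract}

\section{Introduction}

A relevance measure helps a theorem prover by directing it to the part of a knowledge base that is close to the conjecture. That part can still be far larger than the proof. For alternating path relevance \cite{PY03}, the number of clauses within a given distance of a support set $U$ can grow exponentially with the distance, while the proof may use just one clause at each distance. Plaisted \cite{Pla19} showed that DPLL, if it splits on the most relevant atoms first, refutes an unsatisfiable propositional clause set within $2^k$ calls. Here $k$ is the number of literals in the smallest unsatisfiable neighborhood of $U$. Thus every nearby literal contributes to the exponent, whether or not the proof needs it.

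In this paper the unneeded literals are removed from the exponent. Suppose the neighborhood has an unsatisfiable subset, or {\em core}, with $v$ atoms, and literals occur in at most $b \ge 4$ clauses each. We first obtain a refutation at cost $8|U|b^v$. We then obtain one at cost $O(v^2k^3(6\sqrt b)^{v+1})$, which is the main new result. The idea is that a search with half the budget suffices to make every small minimal unsatisfiable subset 2-connected, after which each choice of a clause can be charged to two atoms of the core. Theorem \ref{main} combines these bounds in one procedure that also retains Plaisted's guarantee, up to a constant factor. Finally we prove two lower bounds, one for Plaisted's procedure and one for all methods that look up clauses one at a time. All results concern propositional clauses.

\subsection{Related Work}

Plaisted and Yahya \cite{PY03} showed that any two clauses of a minimal unsatisfiable set are joined by an alternating path. Plaisted \cite{Pla19} defined the support neighborhood and the procedure $\Rel$, and proved the $2^k$ bound. His branching factor estimate for the neighborhood is exponential in its radius, so the two estimates together are doubly exponential. Theorem \ref{rel.lower} shows that $\Rel$ really can behave this way.

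Fellows, Szeider and Wrightson \cite{FSW06} proved that deciding whether there is an unsatisfiable subset of at most $n$ clauses is W[1]-complete, and is fixed-parameter tractable when clause lengths and occurrences are bounded. De Haan, Kanj and Szeider \cite{HKS13} gave a direct algorithm whose time is $O(n^n2^{dn})$ times the input size when each atom occurs at most $d$ times; see also \cite{HKS17}. The standard count of connected subgraphs \cite{Bol06} gives a factor of the form $(O(bw))^n$ for clauses of length at most $w$. A minimal unsatisfiable set has fewer atoms than clauses \cite{AL86}, so one may take $v<n$. As methods of refutation, ours therefore have a smaller exponential factor. However, those algorithms also decide whether a core of a given size exists, and ours do not.

Model elimination \cite{Lov68} with iterative deepening \cite{Sti88} follows alternating paths, and has a branching factor of up to $b(w-1)$. The efficiency of such strategies is studied in \cite{Pla94}, and their combination with atomic cuts in \cite{LMG94}. The procedure of Section \ref{path.section} belongs to this family, and its completeness proof adapts the usual one. What we add there is to split on a whole clause at once, which gives a base of exactly $b$ for all clause lengths.

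Beame and Pitassi \cite{BP96} and Kullmann \cite{Kul99} gave methods that refute a set with $a$ atoms in $a^{O(\log T)}$ steps if it has a DPLL refutation of size $T$. Search by resolution width \cite{BW01} has a bound of the same kind. These methods can be faster than ours when the core is large but easy. From the size of the core alone they guarantee only $k^{O(v)}$ steps on the neighborhood. Our probing procedure is a variant of Kullmann's generalized failed literal rule \cite{Kul99,GK12}, with a different test for failure. Decomposition at cut vertices is also an old idea in constraint solving \cite{Fre85}. We know of no earlier refutation bound that is polynomial in the input size and whose exponential factor is $(O(b^{c}))^v$ with $c<1$.

\section{Terminology}

\subsection{Clauses and assignments}

A {\em clause} is a finite set of propositional literals with no complementary pair. Clause sets are finite. The atoms of a clause $C$ and of a clause set $Q$ are written $\at(C)$ and $\at(Q)$. Atoms are linearly ordered in some fixed way, and words such as ``first'' refer to this order.

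An {\em assignment} $\sigma$ is also a set of literals with no complementary pair; these literals are regarded as true. If $\sigma$ does not satisfy $C$, then $C|\sigma$ is $C$ with its false literals removed. The set $Q|\sigma$ consists of the clauses $C|\sigma$ for those $C \in Q$ that $\sigma$ does not satisfy. Whenever we write $C|\sigma$, it is understood that $\sigma$ does not satisfy $C$. We write $Q|L$ for $Q|\{L\}$. Passing from $Q$ to $Q|\sigma$ preserves unsatisfiability and does not increase the number of clauses containing any literal.

A {\em DPLL refutation} of $Q$ is a binary tree of splits on atoms in which the assignment at each leaf falsifies a clause of $Q$.

The {\em atom graph} $G(Q)$ has vertex set $\at(Q)$, and two atoms are adjacent if they appear in a common clause.

\begin{definition}
A clause set $M$ is {\em firm} if it is minimal unsatisfiable, each of its clauses has at least two literals, and $G(M)-z$ is connected for every $z \in \at(M)$.
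\end{definition}

The atom graph of a firm set is itself connected, since every atom has a neighbor.

\subsection{Relevance}

These definitions are the propositional case of those in \cite{Pla19}. Throughout, $S$ is an unsatisfiable clause set that does not contain the empty clause. Also, $U$ is a {\em support set} for $S$, that is, a subset that meets every unsatisfiable subset of $S$.

An {\em alternating path} of length $n$ is a sequence $C_1,\dots,C_n$ of clauses of $S$ with literals $L_i \in C_i$, for $i<n$, such that $\neg L_i \in C_{i+1}$ and, when $i+1<n$, $L_{i+1} \ne \neg L_i$. The set $R_r(U)$ consists of the last clauses of the alternating paths of length at most $r$ that start in $U$. The {\em support radius} is the least $m$ for which $R_m(U)$ is unsatisfiable, and this $R_m(U)$ is the {\em support neighborhood}. The {\em relevance distance} of an atom is the least $r$ such that it appears in $R_r(U)$. The procedure $\Rel$ is DPLL with the rule that each split is on an atom of least relevance distance among those still present.

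\subsection{Cost}

Our procedures may try a split, abandon it, and try another, so all of this work has to be counted. The {\em cost} of a computation is one unit for each procedure call, one for each step from a set $Q$ to a set $Q|L$, and one for each route examined (routes are defined in Section \ref{route.section}). Splitting on $w$ atoms in all $2^w$ ways thus costs $2^{w+1}-2$. For ordinary DPLL, the cost is within a factor of two of the number of calls.

\section{Properties of minimal unsatisfiable sets}

This section collects three elementary facts. The first two are of the kind used in completeness proofs for connection tableaux.

\begin{theorem}
\label{touch}
Suppose $M$ is minimal unsatisfiable, $\tau$ assigns at least one atom of $M$, and $M' \subseteq M|\tau$ is unsatisfiable. Then there is a clause $D \in M$ such that $D|\tau \in M'$ and $\tau$ assigns an atom of $D$.
\end{theorem}

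\begin{proof}
Otherwise $M'$ is a subset of $M$. It is a proper subset, because it has no assigned atom. This contradicts minimality. \qed
\end{proof}

\begin{theorem}
\label{link}
Suppose $M$ is minimal unsatisfiable, $C \in M$, and $\sigma$ is an assignment to exactly the atoms of $C$ that satisfies $C$. If $M' \subseteq M|\sigma$ is unsatisfiable, then there are $L \in C \cap \sigma$ and $D \in M$ with $\neg L \in D$ and $D|\sigma \in M'$.
\end{theorem}

\begin{proof}
Let $I$ be an assignment to $\at(M)$ that satisfies $M \setminus \{C\}$. It falsifies $C$, and it falsifies some clause $D|\sigma \in M'$, where $D \in M$. Since $\sigma$ satisfies $C$, we have $D \ne C$. Hence some literal of $D$ is true in $I$; call it $\neg L$. This literal is missing from $D|\sigma$, so $L \in \sigma$. Now the atom of $L$ appears in $C$, and $L$ is false in $I$, as are all the literals of $C$. Therefore $L \in C$. \qed
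\end{proof}

\begin{theorem}
\label{cut}
Suppose $M$ is minimal unsatisfiable, $1 \le |\at(M)| \le s$, and $M$ is not firm. Then for some literal $L$ over $\at(M)$, the set $M|L$ has an unsatisfiable subset with at most $(s-1)/2$ atoms.
\end{theorem}

\begin{proof}
Since $M$ is minimal and has an atom, it does not contain the empty clause. If it contains a unit clause $\{\neg L\}$, then $M|L$ contains the empty clause and we are done.

Otherwise $G(M)-z$ is disconnected for some $z$. Let $X$ be its smallest component, so that $|X| \le (s-1)/2$. Let $M_1$ consist of the clauses of $M$ having an atom in $X$. Then $\at(M_1) \subseteq X \cup \{z\}$. By minimality, some assignment $I$ to $\at(M)$ satisfies $M \setminus M_1$. Let $L$ be the literal over $z$ in $I$. All atoms of $M_1|L$ are in $X$. If $M_1|L$ had a model, then changing $I$ on $X$ to agree with it would give a model of $M$. So $M_1|L$ is unsatisfiable. \qed
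\end{proof}

\section{Splitting Along Alternating Paths}
\label{path.section}

\subsection{The procedure}

Give each atom $x$ a weight $\beta(x) \ge 4$. The weights are {\em admissible} for $Q$ if each of $x$ and $\neg x$ is in at most $\beta(x)$ clauses of $Q$, for all $x$. For a clause or clause set $Z$, let $\beta(Z)$ be the product of the weights of the atoms in $\at(Z)$. In the following procedure $C \in Q$, and $B \ge 1$ is a real number called the {\em budget}.

\medskip
\noindent
\begin{tabular}{l}
$\Path(Q,C,B) \leftarrow$\\
1. \quad if $C$ is empty then return unsat;\\
2. \quad if $\beta(C)>B$ then return fail;\\
3. \quad split on $\at(C)$, and for each resulting $\sigma$ that satisfies $C$ do\\
4. \qquad for each $L \in C\cap\sigma$ and each $D \in Q$ with $\neg L \in D$ not satisfied by $\sigma$,\\
\phantom{4.} \qquad\quad call $\Path(Q|\sigma,\ D|\sigma,\ B/\beta(C))$;\\
5. \qquad if no call for this $\sigma$ returned unsat then return fail;\\
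6. \quad return unsat
\end{tabular}
\medskip

If the answer is unsat, then the splits of line 3, continued by one successful call for each $\sigma$, form a DPLL refutation of $Q$. The one assignment skipped in line 3 falsifies $C$.

\begin{theorem}
\label{path}
With admissible weights, $\Path(Q,C,B)$ has cost at most $2B-1$. It returns unsat if $C$ belongs to a minimal unsatisfiable $M \subseteq Q$ with $\beta(M) \le B$.
\end{theorem}

\begin{proof}
Both claims are proved by induction on $|\at(Q)|$. A call that ends in line 1 or 2 costs $1 \le 2B-1$. Otherwise let $w=|C| \ge 1$ and $P=\beta(C) \le B$. Each $x \in \at(C)$ has $\beta(x) \le P/4^{w-1}$, and each literal of $C$ belongs to $2^{w-1}$ of the assignments. So the number of recursive calls is at most
\[
2^{w-1}\sum_{x \in \at(C)}\beta(x) \ \le\ \frac{w}{2^{w-1}}\,P \ \le\ P .
\]
Since $P \ge 4^w \ge 2^{w+1}$, the cost is at most
\[
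(2^{w+1}-1)+P\,(2B/P-1) \ \le\ 2B-1 .
\]

For the second claim we may assume that $C$ is not empty. Line 2 is passed because $\beta(C) \le \beta(M)$. For each $\sigma$ in line 3, choose a minimal unsatisfiable $M' \subseteq M|\sigma$. It has no atom of $C$, so $\beta(M') \le B/\beta(C)$. By Theorem \ref{link}, one of the calls in line 4 has its clause in $M'$. That call returns unsat by induction. \qed
\end{proof}

\subsection{Completeness and Set of Support}

Let $\beta(x)$ be the least admissible weight of $x$ for $S$. The procedure $\Path^*(S,U)$ calls $\Path(S,C,B)$ for all $C \in U$, for $B=1,2,4,\dots$ in turn, until some call returns unsat.

\begin{theorem}
\label{local}
For every unsatisfiable $M \subseteq S$, the procedure $\Path^*(S,U)$ refutes $S$ at cost at most $8|U|\beta(M)$. Also, the support radius is at most $|\at(M)|+1$.
\end{theorem}

\begin{proof}
We may assume that $M$ is minimal. It contains a clause $C_1 \in U$. By Theorem \ref{path}, the last budget used is less than $2\beta(M)$. The budgets thus sum to less than $4\beta(M)$, and the cost bound follows.

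For the radius, let $v=|\at(M)|$, and give all atoms one admissible weight $b$. Then $\Path(S,C_1,b^v)$ succeeds. Consider a call at depth $i$, where the top call has depth 1, and let $\rho$ be the assignment made so far. We claim that the clause of this call is $C_i|\rho$ for some alternating path $C_1,\dots,C_i$ with $L_{i-1} \in \rho$ if $i>1$. Indeed, line 4 extends such a path by a literal $L_i \in C_i|\rho$, and $L_i \ne \neg L_{i-1}$ because $L_i$ is unassigned in $\rho$. The budget at depth $i$ lies between $1$ and $b^{v-i+1}$, so $i \le v+1$. Every leaf of the resulting refutation falsifies one of these clauses $C_i$. Hence $R_{v+1}(U)$ is unsatisfiable. \qed
\end{proof}

Note that only the weights of the atoms of $M$ enter the cost bound. Atoms elsewhere in $S$ may occur arbitrarily often.

\section{Probing with Half the Budget}

The argument of this section and the next two is the main new material. From here to the end of Section \ref{walk.section}, fix integers $a \ge 1$ and $b \ge 4$, and put $\gamma=6\sqrt b \ge 12$. All clause sets have at most $a$ atoms, each literal is in at most $b$ clauses, and $\Path$ gives every atom the weight $b$. The parameter $s$ is a nonnegative integer.

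\medskip
\noindent
\begin{tabular}{l}
$\Probe(Q,s) \leftarrow$\\
1. \quad if $s=0$ or $Q$ contains the empty clause then return $Q$;\\
2. \quad for each literal $L$ over $\at(Q)$ and each $D \in Q$ with $\neg L \in D$ do\\
3. \qquad if $\Path(Q|L,\ D|L,\ b^{(s-1)/2})=$ unsat\\
\phantom{3.} \qquad\quad then replace $Q$ by $Q|\neg L$ and go to line 1;\\
4. \quad return $Q$
\end{tabular}
\medskip

The result $Q'$ has the form $Q|\tau$. A DPLL refutation of $Q'$ extends to one of $Q$, since each discarded branch $Q|L$ has been refuted by $\Path$.

\begin{theorem}
\label{probe}
The cost of $\Probe(Q,s)$ is at most $4a^2b^{(s+1)/2}$. If its result $Q'$ does not contain the empty clause, then every minimal unsatisfiable subset of $Q'$ with at most $s$ atoms is firm.
\end{theorem}

\begin{proof}
For $s=0$ the cost is 1 and there is no such subset. Let $s \ge 1$ and $B=b^{(s-1)/2}$. By Theorem \ref{path}, testing one literal costs at most $1+b(2B-1) \le 2bB-3$. A pass through line 2 with $i \ge 1$ atoms therefore costs at most $4ibB-5$, including the replacement of $Q$. Each replacement removes an atom. So the total, including the call itself, is at most $\sum_{i=1}^a 4ibB \le 4a^2bB$.

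Suppose $M \subseteq Q'$ is minimal unsatisfiable, has at most $s$ atoms, and is not firm. It has at least one atom. By Theorem \ref{cut} there are a literal $L$ over $\at(M)$ and a minimal unsatisfiable $M' \subseteq M|L$ with $\beta(M') \le B$. By Theorem \ref{touch}, $M'$ contains $D|L$ for some $D \in M$ with $\neg L \in D$. Then $\Path(Q'|L,D|L,B)$ succeeds by Theorem \ref{path}, so $Q'$ would not have been returned. \qed
\end{proof}

\section{Branching Factor of Routes}
\label{route.section}

Probing may assign many atoms of the core, and the search then has to find the part of the core that is left. It does so by following routes through the clauses as they were before the assignment. We show that there are few routes of low price, and that the atoms lost from the core always pay for a suitable route.

\begin{definition}
Let $A \subseteq \at(Q)$. A {\em route} in $Q$ from $A$ is a sequence
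\[
z_0,C_1,z_1,\dots,C_j,z_j \qquad (j \ge 0)
\]
in which $z_0 \in A$, each $C_i \in Q$ has $z_{i-1} \in \at(C_i)$, and $z_i$ is a fresh atom of $C_i$. Here an atom of $C_i$ is {\em fresh} if it is not in $A \cup \at(C_1) \cup \dots \cup \at(C_{i-1})$. The route {\em ends} at $z_j$. If $z_i$ is the $p_i$-th fresh atom of $C_i$, then the {\em price} of the route is $\max\{2j,\ p_1+\dots+p_j\}$.
\end{definition}

The term $2j$ pays for choosing the clauses. The sum of the $p_i$ pays for choosing atoms within them, which is what allows clauses of any length.

\begin{theorem}
\label{count}
Fix $z_0 \in A$. The sum of $\gamma^{-h}$ over the routes that start at $z_0$ and have price $h>0$ is at most $1/6$.
\end{theorem}

\begin{proof}
No route has price 1, so let $h \ge 2$. An atom appears in at most $2b$ clauses. Hence a given sequence $(p_1,\dots,p_j)$ of price $h$ belongs to at most $(2b)^j \le (2b)^{\lfloor h/2\rfloor}$ routes.

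There are at most $2^{h-1}$ such sequences. Those with sum $h$ are compositions of $h$ with at most $h/2$ parts. The others have $j=h/2$ and sum less than $h$, and appending the difference turns them into distinct compositions of $h$ with $h/2+1$ parts. In all, $h$ has $2^{h-1}$ compositions.

Grouping the terms for $h=2i$ and $h=2i+1$, and using $8b/\gamma^2=2/9$, we get
\[
\sum_{h \ge 2} \frac{2^{h-1}(2b)^{\lfloor h/2\rfloor}}{\gamma^{h}}
=\Bigl(\frac12+\frac1\gamma\Bigr)\sum_{i \ge 1}\Bigl(\frac29\Bigr)^i
\le \frac7{12}\cdot\frac27=\frac16 .
\]
\qed
\end{proof}

\begin{theorem}
\label{route}
Suppose $M$ is firm, $A$ is a non-empty subset of $\at(M)$, and $\tau$ assigns every atom of $A$. Suppose $M' \subseteq M|\tau$ is unsatisfiable and does not contain the empty clause. Let $Y=\at(M')$ and $X=\at(M)\setminus(A \cup Y)$. Then there is a route in $M$ from $A$, of price $h$, such that either
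\begin{enumerate}
\item[(a)] $0<h \le |X|+1$ and the route ends in $Y$, or
\item[(b)] $h \le |X|$ and the route ends at an atom of a clause $D \in M$ with $D|\tau \in M'$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $A$, $X$ and $Y$ partition $\at(M)$. Let $\delta(z)$ be the distance from $A$ to $z$ in $G(M)$, and let $j \ge 1$ be the least value of $\delta$ on $Y$. For $1 \le i<j$, the atoms with $\delta=i$ lie in $X$ and separate $A$ from $Y$. Since $M$ is firm, there are at least two of them. Thus
\begin{equation}
\label{layers}
X \mbox{ has at least } 2(j-1) \mbox{ atoms } z \mbox{ with } \delta(z)<j .
\end{equation}

Any shortest path $z_0,\dots,z_l$ from $A$ becomes a route when we choose clauses $C_i \in M$ containing the atoms $z_{i-1}$ and $z_i$. This is because all atoms of $C_i$ have $\delta \le i$, while $\delta(z_i)=i$, so that $z_i$ is fresh. For $i<j$, all the fresh atoms of $C_i$ lie in $X$. Also, no atom is fresh in two clauses of a route.

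By Theorem \ref{touch}, some $D \in M$ with $D|\tau \in M'$ has an atom $x$ assigned by $\tau$. Then $x \notin Y$. Since $D|\tau$ is not empty, $x$ has a neighbor in $Y$, so $\delta(x) \ge j-1$.

Suppose $\delta(x)=j-1$, and take a route along a shortest path to $x$. The fresh atoms of its $j-1$ clauses lie in $X$, so $\sum p_i \le |X|$. By (\ref{layers}), $2(j-1) \le |X|$. Hence (b) holds.

Suppose $\delta(x) \ge j$. Then $x \in X$, and $x$ is not counted in (\ref{layers}), so $2j \le |X|+1$. Take a route along a shortest path to $Y$, and replace $z_j$ by the first atom of $C_j$ that is in $Y$. This is still a shortest path. The fresh atoms of $C_1,\dots,C_{j-1}$ lie in $X$, and so do the fresh atoms of $C_j$ that precede $z_j$. Thus $\sum p_i \le |X|+1$, and (a) holds. \qed
\end{proof}

\section{DPLL}

\subsection{The square root bound}
\label{walk.section}

In the next procedure, $A$ consists of one or two atoms of $Q$ that are guessed to belong to a core, and $s$ is the number of further atoms that the core may have.

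\medskip
\noindent
\begin{tabular}{l}
$\Walk(Q,A,s) \leftarrow$\\
1. \quad split on $A$, and for each resulting $\sigma$ do\\
2. \qquad $Q' := \Probe(Q|\sigma,s)$;\\
3. \qquad if $Q'$ contains the empty clause then go on to the next $\sigma$;\\
4. \qquad for each route in $Q$ from $A$, with price $h \le s$ and end $z$, do\\
5. \qquad\quad if $h>0$ and $z \in \at(Q')$ then call $\Walk(Q',\{z\},s-h)$;\\
6. \qquad\quad if $h+2 \le s$ then for each $D \in Q$ with $z \in \at(D)$\\
\phantom{6.} \qquad\qquad and $|\at(D) \cap \at(Q')| \ge 2$, call $\Walk(Q',A',s-h-2)$,\\
\phantom{6.} \qquad\qquad where $A'$ is the first two atoms of $\at(D) \cap \at(Q')$;\\
7. \qquad if no call in lines 5 and 6 returned unsat for this $\sigma$ then return fail;\\
8. \quad return unsat
\end{tabular}
\medskip

Every recursive call decreases $s$. By induction, the answer unsat comes with a DPLL refutation of $Q$, because each $Q'$ has been refuted.

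\begin{theorem}
\label{walk}
Let $c_A=|A|\,2^{|A|}$, which is $2$ or $8$. The cost of $\Walk(Q,A,s)$ is at most $7c_Aa^2\gamma^{s+1}$. It returns unsat if there is a firm $M \subseteq Q$ with $A \subseteq \at(M)$ and $|\at(M)\setminus A| \le s$.
\end{theorem}

\begin{proof}
Both claims are proved by induction on $s$. There are $c_A$ ways to choose $\sigma$ and the start of a route. For each of them, Theorem \ref{count} bounds the sum of $\gamma^{-h}$ by $1/6$ over the routes of positive price, and so by $7/6$ over all routes. In particular, at most $\frac76\gamma^s$ of these routes have price at most $s$. Using Theorem \ref{probe}, the cost apart from the recursive calls is at most
\[
c_A\Bigl(2+4a^2b^{(s+1)/2}+\frac76\gamma^s\Bigr)
\le c_Aa^2\gamma^{s+1}\Bigl(\frac16+\frac23+\frac7{72}\Bigr)
< c_Aa^2\gamma^{s+1}.
\]
A route causes at most one call in line 5 and at most $2b$ calls in line 6. By induction, the recursive calls cost at most
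\[
7c_Aa^2\gamma^{s+1}\Bigl(2\cdot\frac16+8\cdot\frac{2b}{\gamma^2}\cdot\frac76\Bigr)
=7c_Aa^2\gamma^{s+1}\cdot\frac{23}{27}
<6c_Aa^2\gamma^{s+1}.
\]
Adding the two estimates proves the first claim.

For the second claim, fix a $\sigma$ for which $Q'$ does not contain the empty clause. Write $Q'=Q|\tau$ with $\sigma \subseteq \tau$. Choose a minimal unsatisfiable $M' \subseteq M|\tau \subseteq Q'$, and define $X$ and $Y$ as in Theorem \ref{route}. Then $|X|+|Y| \le s$. By Theorem \ref{probe}, $M'$ is firm, and in particular $|Y| \ge 2$. Take the route given by Theorem \ref{route}. It is also a route in $Q$, with the same price.

In case (a), $h \le |X|+1 \le s$, so line 5 calls $\Walk(Q',\{z\},s-h)$ with $z \in Y$. Here
\[
|Y \setminus \{z\}| \le s-|X|-1 \le s-h .
\]
In case (b), $h+2 \le |X|+|Y| \le s$. The set $\at(D) \cap \at(Q')$ equals $\at(D|\tau)$, which lies in $Y$ and has at least two elements because $M'$ is firm. So line 6 calls $\Walk(Q',A',s-h-2)$ with $A' \subseteq Y$. Here
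\[
|Y \setminus A'| \le s-|X|-2 \le s-h-2 .
\]
In either case the induction hypothesis applies to $M'$, and the call returns unsat. \qed
\end{proof}

It remains to start the search and to find the right value of $s$.

\medskip
\noindent
\begin{tabular}{l}
$\Search(Q) \leftarrow$\\
1. \quad for $t=1,\dots,|\at(Q)|$ do\\
2. \qquad $Q' := \Probe(Q,t)$;\\
3. \qquad if $Q'$ contains the empty clause then return unsat;\\
4. \qquad if $\Walk(Q',\{x\},t-1)=$ unsat for some $x \in \at(Q')$ then return unsat;\\
5. \quad return fail
\end{tabular}

\begin{theorem}
\label{search}
Suppose $Q$ has at most $a$ atoms, each literal is in at most $b$ clauses of $Q$, and $b \ge 4$. If $Q$ has an unsatisfiable subset with $v \ge 1$ atoms, then $\Search(Q)$ refutes $Q$ at cost at most $2a^3(6\sqrt b)^{v+1}$.
\end{theorem}

\begin{proof}
Suppose round $t=v$ is reached. Since $Q'$ has the form $Q|\tau$, it has a minimal unsatisfiable subset $M$ with at most $v$ atoms. Either line 3 succeeds, or $M$ is firm by Theorem \ref{probe}. In the latter case line 4 succeeds for any $x \in \at(M)$, by Theorem \ref{walk}. Round $t$ costs at most
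\[
4a^2b^{(t+1)/2}+14a^3\gamma^t \le \Bigl(\frac19+\frac76\Bigr)a^3\gamma^{t+1}.
\]
Since $\sum_{t \le v}\gamma^{t+1} \le \frac{12}{11}\gamma^{v+1}$, the bound follows. \qed
\end{proof}

\subsection{Relevant DPLL}

We now combine the methods, without assuming that the support radius is known. Call an atom {\em two-sided} in a clause set if it appears there with both signs. The procedure $\Core(S,U)$ works in stages $i=0,1,2,\dots$. In stage $i$ it starts each of the following computations afresh, and abandons it when its allowance of cost is used up. It stops as soon as one of them returns unsat.

\begin{enumerate}
\item Ordinary DPLL on $S$, with allowance $2^i$. Atoms are taken in order of the least $r$ for which they are two-sided in $R_r(U)$, and those with no such $r$ come last.
\item $\Path^*(S,U)$, with allowance $2^i$.
\item $\Search(R_r(U))$ for each $r$ with $1 \le r^2 \le 2^i$, with allowance $\lfloor 2^i/r^2\rfloor$. It uses the least $b \ge 4$ that bounds the occurrences of literals in $R_r(U)$.
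\end{enumerate}

\begin{theorem}
\label{main}
Let $S$ be an unsatisfiable set of non-empty propositional clauses, and let $U$ be a support set for $S$. Suppose the support neighborhood $N$ has $k$ distinct literals and has an unsatisfiable subset with $v$ atoms. Suppose each literal over $\at(N)$ is in at most $b$ clauses of $S$, where $b \ge 4$. Then $\Core(S,U)$ refutes $S$ at cost
\[
O\bigl(\min\{\,2^{k/2},\ \ |U|\,b^v,\ \ v^2k^3(6\sqrt b)^{v+1}\,\}\bigr),
\]
with an absolute implied constant. For the last bound it suffices that $b \ge 4$ bound the occurrences within $N$. The space used, and the time per unit of cost, are polynomial in the length of $S$.
\end{theorem}

\begin{proof}
Stage $i$ costs at most $(2+\sum_r r^{-2})2^i<4\cdot2^i$. So the total cost is $O(T)$ if some computation succeeds whenever $2^i \ge T$.

At most $k/2$ atoms are two-sided in $N$, and they come first in the order used by computation 1. A minimal unsatisfiable subset of $N$ has no pure literal, so all its atoms are among these. Every branch therefore closes within $k/2$ splits, and we may take $T=O(2^{k/2})$.

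For computation 2 we may take $T=8|U|b^v$, by Theorem \ref{local}.

The support radius $m$ is at most $v+1$, also by Theorem \ref{local}, and $N=R_m(U)$ has at most $k$ atoms. By Theorem \ref{search}, for computation 3 with $r=m$ we may take $T=2(v+1)^2k^3(6\sqrt b)^{v+1}$.

Each level of recursion assigns an atom, so the recursion has polynomial depth. Extending a route never lowers its price, so the routes of price at most $s$ can be listed depth first, in polynomial space and in polynomial time per route. The sets $R_r(U)$ are computed by breadth-first search \cite{Pla19}. All other steps plainly take polynomial time. \qed
\end{proof}

The first of the three bounds is only a small adjustment of Plaisted's argument. If $k$ is taken to count atoms instead of literals, it becomes his $2^k$. Its purpose is to ensure that his guarantee is never lost. In the other two bounds, $k$ has left the exponent. For fixed $b>36$, the third is exponentially smaller than the second whenever $k=2^{o(v)}$.

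\section{Limitations}

\subsection{Splitting in order of relevance}

No better analysis of $\Rel$ could give Theorem \ref{main}.

\begin{theorem}
\label{rel.lower}
For every $v \ge 4$ there are $S$ and $U$ satisfying the hypotheses of Theorem \ref{main} with $|U|=1$, $b=4$, and clauses of length at most three, on which $\Rel$ makes at least $2^{2^{v-3}-1}$ calls. This holds however ties are broken, and with or without unit propagation. The cost of $\Core$ on these sets is $O(4^v)$.
\end{theorem}

\begin{proof}
Let $d=v-2$. Let $M$ consist of the unit clause $p_1$, the clauses $\neg p_i \vee p_{i+1}$ for $1 \le i<d$, and the four clauses $\neg p_d \vee \pm y \vee \pm z$. It is unsatisfiable and has $v$ atoms. Take a complete binary tree with levels $0,\dots,d$, whose root is $p_1$ and whose other nodes are new atoms. To obtain $S$, add to $M$ the four clauses expressing $q=q' \oplus q''$ for each inner node $q$ with children $q'$ and $q''$. Each literal is in at most four clauses. Let $U$ consist of the unit clause $p_1$. This is a support set, since making all atoms false satisfies the other clauses.

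The relevance distance of $p_i$ is $i$, that of a tree atom at level $l$ is $l+1$, and that of $y$ and $z$ is $d+1$. The set $S$ is satisfiable without the clauses containing $y$. So the support radius is $d+1$, and $M$ lies in the support neighborhood.

Let $\alpha$ be an assignment to the atoms of distance at most $d$ that makes all $p_i$ true and satisfies the parity constraints among the levels $0,\dots,d-1$. There is one free choice for each pair of siblings in these levels, so there are $2^{2^{d-1}-1}$ such assignments. Every clause of $S$ is either satisfied by $\alpha$ or has two atoms that $\alpha$ does not assign. Hence, while the current assignment is a subset of $\alpha$, no clause is falsified, and unit propagation adds only literals of $\alpha$.

An unassigned tree atom is always still present, since a parity constraint with an unassigned atom has a clause that is not yet satisfied. So $\Rel$ splits on no atom of distance $d+1$ until it has assigned all tree atoms of the levels $0,\dots,d-1$. It explores both sides of every split, because $S$ is unsatisfiable. Thus for each $\alpha$ there is a call in which all these tree atoms have the values given by $\alpha$. Different $\alpha$ give different calls. \qed
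\end{proof}

\subsection{Looking up clauses}

Suppose a method is given $U$ and $b$, and learns the rest of its input by {\em lookups}. A lookup names a literal and a number $i$. It returns the $i$-th entry in a list of the clauses containing that literal, or reports that there is none. The lists are in arbitrary order. With all weights equal to $b$, the procedure $\Path^*$ needs at most $8|U|b^v$ lookups, because the estimate in Theorem \ref{path} allows at least one unit for each of the $b$ positions of every list scanned. This is optimal up to a constant factor.

\begin{theorem}
\label{lookup.lower}
Let $u,v \ge 1$ and $b \ge 4$. Consider a method, possibly randomized, that always answers unsat on an unsatisfiable input with support set $U$, and never does so on a satisfiable input. Then its expected number of lookups is at least $ub^v/2$ on some input satisfying the hypotheses of Theorem \ref{main} with $|U|=u$.
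\end{theorem}

\begin{proof}
Take $u$ disjoint complete $b$-ary trees with levels $0,\dots,v$, and regard their nodes as atoms. Let $U$ consist of the roots, as unit clauses. Let $S_0$ be $U$ together with the clause $\neg p \vee q$ for each node $p$ and child $q$. This set is satisfiable.

For each of the $ub^v$ leaves $q$, form $S_q$ by replacing $\neg p \vee q$ with $\neg p$, in the same position of the list for $\neg p$. The only minimal unsatisfiable subset of $S_q$ consists of the clauses along the branch to $q$. It has $v$ atoms and meets $U$. Each literal is in at most $b$ clauses, so the hypotheses hold.

A lookup distinguishes $S_0$ from $S_q$ for at most one $q$. Fix the random choices of the method, and order the leaves by the time at which its run on $S_0$ first makes such a lookup for them. Leaves with no such lookup come last. On $S_q$ the method cannot answer unsat while its run agrees with the run on $S_0$. So for the $i$-th leaf it makes at least $i$ lookups. Averaging over the leaves and the random choices gives the result. \qed
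\end{proof}

In these examples the support radius is exactly $v+1$, so the radius bound of Theorem \ref{local} is sharp. Also $k \ge b^{v}-1$, so there is no conflict with the third bound of Theorem \ref{main}. The examples show that, in this model, a base below $b$ requires some further factor such as a power of $k$.

\section{Discussion}

For unsatisfiable propositional clause sets with at most $b \ge 4$ occurrences of each literal, the exponent in the cost of relevant DPLL has been reduced from the size of the support neighborhood to the number $v$ of atoms in a core. The base is $b$ if no dependence on the neighborhood is allowed, and this is optimal in the lookup model. The base is at most $6\sqrt b$ if a polynomial dependence is allowed. The procedures use lookahead and restarts, so they are more than a rule for ordering splits. They have not been tested experimentally.

We do not know whether the base $O(\sqrt b)$ can be lowered further. In the present argument the square root arises twice, once because a cut atom leaves a side with at most half the atoms, and once because each layer of a firm set has two atoms. Another open problem is to find comparable bounds for first-order clauses, where the ground instances that form a core are not given in advance.

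\end{document}
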